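# Constant Population Slack Makes Redistricting Chains Irreducible on Even Grids, for Any Number of Districts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markov chain simulation is widely used to compare an enacted redistricting plan with its alternatives. The comparison presumes that the chain can reach every contiguous plan meeting the equal population requirement. On lattice maps with large districts and a tight requirement, this has been proved for at most three districts. We prove it for any number of districts on rectangular grids that have equally populated units, an even number of units, and sides of length at least four. Suppose district sizes must lie between even bounds $L \ge 10$ and $U$. It is enough to let one district fall to $L-1$ and one district rise to $U+1$. The chain that moves one unit at a time is then irreducible, as are the cluster and recombination chains. For bounds of arbitrary parity, two units of slack suffice. The slack depends neither on the number of districts nor on the size of the map. The proof colors the map as a checkerboard and uses Euler's formula to show that surplus population can be relayed to where it is needed. We do not bound the mixing time.

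**Keywords:** gerrymandering, graph partitions, irreducibility, Markov chain Monte Carlo, polyomino tilings, reconfiguration

## 1 Introduction

Courts and scholars often judge a redistricting plan by comparing it with a sample of other lawful plans. Markov chain Monte Carlo is a standard way to draw that sample (Mattingly and Vaughn, 2014; Fifield *et al.*, 2017; DeFord *et al.*, 2021). The sample represents the lawful plans only if the chain is irreducible. Otherwise it describes the plans reachable from the starting map, however long the simulation runs.

Fifield *et al.* (2017) make irreducibility the first assumption of their convergence theorem. They conjecture that it holds on 2-connected maps when population is ignored, and Akitaya *et al.* (2019) prove this. The equal population requirement is much harder to handle. A chain that respects it cannot shrink a district in order to move it out of the way. Cannon (2024) obtains irreducibility for three districts on a triangular lattice with one unit of slack. She poses the extension to more districts and identifies the obstacle: after each step of a reconfiguration, population must be returned to whichever district lost it.

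We overcome this obstacle for any number of districts on rectangular grids. We assume equally populated units, an even number of units, sides of length at least four, and a lower size bound of at least ten. Section 2 states the result, outlines the construction, and compares it with earlier work. Section 3 discusses what remains open. The Supplementary Appendix contains the proofs.

## 2 The Proposed Methodology

We first define the constrained state space and a chain on it. We then state the irreducibility theorem, draw its consequences for other tolerances and chains, and describe how two plans are connected.

### 2.1 The Equal Population Constraint on a Grid

Let $G$ be the $a\times b$ grid graph. Its $m=ab$ vertices are geographical units, each with population one. A *plan* is a partition of the units into $n$ connected, unlabeled districts. A *flip* moves one unit to an adjacent district, leaving its former district connected and nonempty.

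Let $\Omega[L,U]$ be the set of plans whose districts all have between $L$ and $U$ units. Let $\Omega^+[L,U]$ be the larger set in which we also allow at most one district of size $L-1$ and at most one district of size $U+1$.

### 2.2 The Basic Algorithm and Its Irreducibility

**Algorithm 1 (Sampling by Flips)** *Start from a plan in $\Omega^+[L,U]$ and repeat the following steps.*

**Step 1 (Propose):** *Choose a unit and a district uniformly and independently.*

**Step 2 (Accept or reject):** *Move the unit to that district if this is a flip whose result lies in $\Omega^+[L,U]$. Otherwise keep the current plan.*

**Theorem 1** *Suppose that:*

1. *$a,b\ge4$ and $ab$ is even;*
2. *$L$ and $U$ are even, with $10\le L\le U$.*

*Then, for every number $n$ of districts, any two plans in $\Omega^+[L,U]$ are joined by a sequence of flips within $\Omega^+[L,U]$. Consequently, Algorithm 1 converges to the uniform distribution on $\Omega^+[L,U]$ from every starting plan.*

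The last assertion follows from the first because the chain is symmetric and has positive holding probability.

The case $L=U=s$ deserves mention. Here $\Omega[s,s]$ is the set of tilings of the rectangle by polyominoes of size $s$. The remaining states have one district too large by one unit and one too small by one unit. No smaller relaxation is possible, since every flip from an exactly balanced plan produces such a state.

### 2.3 Other Tolerances and Other Chains

**Corollary 1** *Let $a,b\ge4$ with $ab$ even, and let $10\le L_0\le U_0$ be integers of any parity. For every $n$, any two plans in $\Omega[L_0,U_0]$ are joined by flips within $\Omega[L_0-2,U_0+2]$.*

To see this, round $L_0$ down and $U_0$ up to even numbers $L$ and $U$, and apply Theorem 1. One can therefore run Algorithm 1 and discard the draws outside $\Omega[L_0,U_0]$. If that set is nonempty, averages over the retained draws converge to uniform averages over it.

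Theorem 1 also gives irreducibility for every chain on $\Omega^+[L,U]$ that assigns positive probability to each flip. One example is the cluster sampler of Fifield *et al.* (2017), provided it can propose single units and rejects proposals outside $\Omega^+[L,U]$. Another is recombination (DeFord *et al.*, 2021), which merges two districts and splits them again.

### 2.4 Connecting Two Plans

Color the units as a checkerboard. While only black units move, the white units fix the districts that each black unit can join. This makes long sequences of flips tractable. Lemma 3 shows that a surplus black unit can be passed from district to district until it reaches a district that lacks black units. We use that lemma in the first three steps below.

**Algorithm 2 (Reduction to a Standard Plan)**

**Step 1 (Balance the colors):** *Give every district equally many black and white units.*

**Step 2 (Simplify the boundary):** *Make every district meet the boundary of the map in at most one arc.*

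**Step 3 (Sweep):** *Feed the districts, one at a time, onto a fixed Hamiltonian path. Maintain the property of Step 2 on the remaining part of the map.*

**Step 4 (Adjust the sizes):** *Slide the district boundaries along the path.*

Step 2 is what permits constant slack. The district being fed onto the path must stay attached to it, so one of its units cannot move. The single-arc property ensures that this restriction does not trap the surplus.

### 2.5 Comparison with Existing Results

Akitaya *et al.* (2022) show that recombination connects the plans of a Hamiltonian graph for any $n$ when the slack is $m/n$, the size of a whole district. Cannon (2024) needs only one unit of slack but treats three districts. Emre *et al.* (2026) report an extension of her result to rectangular grids by Akitaya and coauthors, again for three districts. These three-district results allow odd and unequal prescribed sizes, so Theorem 1 does not contain them.

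With no slack, recombination is irreducible for domino tilings of simply connected regions (Thurston, 1990) and in the special cases of Emre *et al.* (2026). In general it can be locked (Tucker-Foltz, 2023).

Several of our ingredients have precedents:

- Lemma 1 is a version of the tower moves of Luby *et al.* (2001) and Cannon (2024).
- Alternating a sweep with rebalancing follows Cannon (2024).
- Standard plans along a Hamiltonian cycle appear in Akitaya *et al.* (2022).
- Our relays resemble augmenting paths, and $\Omega^+[s,s]$ resembles the space of perfect and near-perfect matchings in Jerrum and Sinclair (1989).

The new ingredients are Lemma 3 and its combination with the single-arc property.

## 3 Concluding Remarks

On the grids considered here, a relaxation of one or two units restores irreducibility under the equal population constraint, however many districts there are.

The theorem has limits. It does not bound the mixing time, the number of flips needed, or the fraction of draws discarded. It does not cover unequal unit populations, compactness constraints, or grids with both sides odd. The proof also relies on the checkerboard coloring, so irregular precinct maps will need further ideas.

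## A Supplementary Appendix

### A.1 Definitions

For a set $X$ of units, let $d(X)$ be the number of black units minus the number of white units. We exchange the names of the colors when convenient, so that the color being moved is always called black.

**Regions.** A *region* is a set of units that, after a translation, rotation, or reflection, has the form

$$R=([1,w]\times[1,h])\cup([j,w]\times\{0\}),\qquad w,h\ge3,\quad 1\le j\le w+1. \tag{1}$$

It is a rectangle if $j=1$ or $j=w+1$. If $j=w$, the unit $(w,0)$ is *pendant*. The *frame* $C$ is the boundary cycle of $R$, taken after deleting any pendant unit. If $2\le j\le w-1$, the frame has one concave turn, at $(j,1)$, which we call the *notch*. A *corner* is a unit with exactly two neighbors in $R$. Let $\kappa$ be the number of black corners.

**Arcs.** Consider a partition of $R$ into connected districts. An *arc* of a district is a maximal run of its units along $C$; the whole frame counts as one arc. A *gap* is a maximal run of frame units outside the district. By planarity, a connected set disjoint from a district meets at most one of its gaps.

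A district is *simple* if it has at most one arc. The *excess* of the plan is the sum, over nonsimple districts, of the number of arcs minus one.

A flip of $x$ from $A$ to $B$ *respects the frame* if $x\notin C$, or if both of the following hold:

- $A-x$ has no more arcs than $A$;
- $B$ contains a neighbor of $x$ along $C$, or $B$ does not meet $C$.

Such a flip never increases the excess. If it leaves the excess unchanged, the arcs of nonsimple districts do not appear, vanish, or merge, and their cyclic order is preserved.

**Relays.** Whenever we use relays, we assume the following.

> **(H)** Every district contains a white unit. If $2\le j\le w$, then $(j,0)$ is white. A pendant unit is not the only white unit of its district.

Thus the notch is black, and the neighbor of a pendant unit is always a cut vertex of the pendant unit's district.

A *position* is a plan with one district marked as the *holder*. A black unit $x$ of the holder $A$ is *free* if $A-x$ is connected and has no more arcs than $A$. A *pass* is a frame-respecting flip of a free unit, after which the receiving district becomes the holder. A *relay* is a possibly empty sequence of passes.

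We sometimes *bar* a frame unit from entering specified districts. Passes must obey these bars.

The *charge* $c(A)$ is $d(A)-1$ if $A$ is the holder and $d(A)$ otherwise. Passes preserve every charge. We write $c(K)$ for the total charge of a set $K$ of districts.

### A.2 Lemmas

**Lemma 1** *In a region of the form (1), let $x_0$ be a unit with no west or south neighbor in its own district. Put $x_i=x_0+(i,i)$. There is a least $r\ge0$ such that $x_r$ is not a cut vertex of its district. We can move $x_r,\dots,x_1$ in turn, each $x_i$ into the district of $x_{i-1}$, preserving connectivity and respecting the frame. Afterwards $x_0$ is not a cut vertex. A corner is moved only if it formed a whole district.*

**Proof** Suppose $x_i$ is a cut vertex with no west or south neighbor in its district. Its north and east neighbors must then be in its district. Hence $x_{i+1}\in R$. This unit lies in another district, since otherwise it would join those two neighbors. So $x_{i+1}$ also has no west or south neighbor in its own district, and $r$ exists because $R$ is finite.

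Once $x_i$ joins the district of $x_{i-1}$, it connects the two neighbors of $x_{i-1}$ in that district. Thus $x_{i-1}$ ceases to be a cut vertex.

Each moved unit has its west, south, and southwest units in $R$. If it is on $C$, it therefore lies on the top or right side, and one of its frame neighbors is in the receiving district. If it is a corner, both its neighbors are in the receiving district. □

**Lemma 2** *For a rectangle, $\kappa=2d(R)+2$. For any other region satisfying (H), $\kappa=2d(R)+3$.*

**Proof** Let $\sigma$ be $+1$ on black units and $-1$ on white units. The sum of $\sigma$ along a straight segment is the average of its two end values. Apply this to each row, and then to the left and right sides. For a rectangle this gives $d(R)=(2\kappa-4)/4$. Otherwise,

$$d(R)=\frac{\sigma(1,1)+\sigma(1,h)+\sigma(w,h)+\sigma(w,0)}4+\frac{\sigma(j,0)}2=\frac{2\kappa-4}4-\frac12. \qquad\square$$

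**Lemma 3** *Consider a position satisfying (H). In each case below there is a set $K$ of districts, each of which is the holder after some relay, with the stated bound.*

*(i) If there are no bars, then $2c(K)\le\kappa-4$.*

*(ii) Suppose $\kappa\le3$, every district is simple, and the only bars prevent one black corner from leaving its district. Then $c(K)\le-1$.*

*(iii) Suppose $R$ is a rectangle with $\kappa=2$, and the only bars prevent a black frame unit $y$, and possibly a black corner $z$, from entering a district $E$. Each barred unit lies outside $E$ and has exactly one frame neighbor in $E$. Suppose that, after every relay, all districts meeting the gap of $E$ containing $y$ are simple, and $z$ is not in that gap. Then $c(K)\le-1$.*

**Proof**

**Step 1 (Choose a minimal family of positions).** Let $D$ be a set of edges of $R$ not on $C$, and let $\pi$ be a position whose districts are connected in $R-D$. Define $D$-free units and $D$-passes as before, but require connectivity in $R-D$ throughout. Let $\mathcal P$ be the set of positions reachable from $\pi$ by $D$-passes. Let $Z$ be the set of units that are $D$-free in at least one position of $\mathcal P$.

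Call $(\pi,D)$ *admissible* if $\pi$ is reachable by a relay from the given position and no edge of $D$ has an end in $Z$. The given position with $D=\emptyset$ is admissible. Fix an admissible pair with $|D|$ as large as possible.

Let $K$ be the set of districts that are holders in $\mathcal P$, and let $S$ be their union. The set $S$ is the same in all positions of $\mathcal P$, and $d(S)=c(K)+1$. Let $Y$ be the set of black units in $S\setminus Z$. Units outside $Z$ never change district within $\mathcal P$.

Define a plane graph $Q$ on $S$ with two kinds of edges:

- every edge of $R$ joining a unit of $Z$ to a unit of $S$;
- every edge outside $D$ joining a unit of $Y$ to a unit of its own district.

Degrees below refer to $Q$. The graph has four properties.

(a) *$Q$ is connected.* Each district of $K$ is connected in $Q$ in every position of $\mathcal P$. A passed unit is adjacent to white units of both districts involved.

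(b) *Every unit of $Y$ has degree at least two.* Otherwise it would be $D$-free when its district is the holder. Its removal would not split an arc, because $D$ contains no frame edge.

(c) *If $x\in Z$ has a neighbor $u\in R\setminus S$, then $x\in C$ and the district of $u$ meets $C$. If $u$ is a frame neighbor of $x$, then $x$ is barred.* In any other situation, $x$ could be passed to the district of $u$, which would put that district in $K$.

(d) *In no position of $\mathcal P$ does a cycle of $Q$ within one district use an edge off $C$ whose black end is in $Y$.* Otherwise, move to that position and add the edge to $D$. Districts remain connected and the new set $Z$ is contained in the old one. The new pair is admissible, contradicting maximality.

**Step 2 (Assign angles to faces).** An *angle* is a right angle between two edges of $Q$ at a black vertex. It is *counted* if its vertex has degree at least three, is a corner of $R$, or is a barred unit of $Z$.

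We will assign two counted angles to every bounded face, using no angle twice. There will be $\epsilon\le1$ exceptional faces that receive only one, and $\epsilon=0$ unless we are in case (iii) with $E\in K$. The only angle of the outer face that we may assign is the outer angle at a notch of degree four.

Let $\Phi$ be a bounded face, and let $\Gamma$ be the cycle in its boundary that encloses it. We first show that each $x\in Z$ on $\Gamma$ has a counted angle in $\Phi$. Rotate an edge of $\Gamma$ at $x$ through a right angle toward $\Phi$. The resulting edge ends at a unit $u\in R$ inside or on $\Gamma$. If $u\notin S$, its district lies strictly inside $\Gamma$ and so misses $C$, contradicting (c). The rotated edge is therefore in $Q$ and gives an angle in $\Phi$.

This angle is counted. Indeed, if $x$ has degree two and is not barred, then (c) shows that its two edges are frame edges. Their right angle faces inward, so $x$ is a corner.

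We are done if $\Gamma$ has two units of $Z$. Otherwise, the units of $\Gamma$ outside $Z$ belong to a single district $A$. Let $x$ be the unit of $Z$ on $\Gamma$, if there is one. We seek a position of $\mathcal P$ in which $A$ is the holder and contains $\Gamma$. If $x$ does not exist, any position with holder $A$ will do. If it does, take a position in which $x$ is $D$-free, and pass it to $A$ if it is not already there. This pass can fail in two ways.

- *The unit $x$ is barred from $A$.* Since $x$ has two neighbors in $A$, this happens only in case (iii), with $x=y$ and $A=E$. The face $\Phi$ contains the angle between the two edges from $y$ to $E$, so there is at most one such face. This is the exceptional face.
- *The unit $x$ is on $C$ and neither of its edges in $\Gamma$ is a frame edge.* Then $x$ is the notch and has degree four. Again $\Phi$ is unique, and we assign it the outer angle at the notch as its second angle.

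In all other cases the desired position exists. By (d), every edge of $\Gamma$ not incident with $x$ lies on $C$. If $\Gamma$ goes straight through $x$, the rotation argument gives two counted angles at $x$ in $\Phi$.

Otherwise, either $\Gamma=C$ or $x$ joins two diagonally adjacent white frame units. Since $w,h\ge3$ and the notch is black, such a pair consists of the two frame neighbors of a unit $q$ at which $C$ turns. If $\Gamma\ne C$, this turn is convex and $x$ is diagonally opposite $q$. Three possibilities remain.

1. $\Gamma$ is the unit square containing $x$ and $q$. The angle at $q$ is counted, because $q$ is a corner or has a third edge to the pendant unit.
2. $\Gamma$ is $C$ with $q$ replaced by $x$. Then $q\in A$ by (H), so $A$ contains $C$.
3. $\Gamma=C$, and again $A$ contains $C$.

In the last two cases, a unit of $Y$ on $\Gamma$ with degree two would be $D$-free. Each unit of $Y$ on $\Gamma$ therefore has degree at least three and a counted angle in $\Phi$. There are at least two such units, because $C$ has at least four black units. This completes the assignment.

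**Step 3 (Apply Euler's formula).** Define the *cost* of a black vertex $x$ as its number of counted angles minus $(2\deg x-4)$. The cost is

- zero if $x$ has degree at least three, or has degree two and no counted angle;
- one if $x$ has degree two and a counted angle;
- two if $x$ has degree one.

By (b) and (c), only barred units of $Z$ can have degree one. Thus an unbarred corner costs at most one, and every other unbarred unit costs zero.

Let $T$ be the total cost and $\rho$ the number of unassigned counted angles. Suppose $Q$ has $e$ edges, $\phi$ bounded faces, and $\beta$ black vertices. Every edge has one black end, so counting the counted angles in two ways gives

$$2\phi-\epsilon+\rho=2e-4\beta+T.$$

Euler's formula gives $|S|-e+\phi=1$. Since $2\beta-|S|=d(S)=c(K)+1$, we obtain

$$2c(K)+4=T+\epsilon-\rho. \tag{2}$$

In case (i), $T\le\kappa$ and $\epsilon=0$, which proves the bound.

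**Step 4 (Compensate for a barred leaf).** Suppose every district of $K$ is simple, and $Z$ contains exactly one barred unit $y$. Suppose also that $y$ has degree one and its edge lies on $C$. We claim that

$$\rho\ge1,\quad\text{or } S \text{ contains no black corner other than } y. \tag{3}$$

Follow $C$ from $y$, through its frame neighbor outside $S$, until it first returns to $S$ at $y^*$. Call this path $P$. By (c), $y^*\notin Z$. In $Q\cup P$, let $\Phi$ be the face on the inner side of $P$. It is part of the outer face of $Q$. Its enclosing cycle consists of $P$ and a path $W$ in $Q$ from $y$ to $y^*$.

Assume $\rho=0$. Suppose $W$ uses an edge off $C$ at a unit $x\in Z$. By (c), $x$ has degree at least three, and either all its edges in $R$ belong to $Q$ or it is a notch of degree three. In the first case it has a counted angle in $\Phi$. In the second case its outer angle is counted. Neither angle was assigned, a contradiction.

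Every maximal subpath of $W$ avoiding $Z$ therefore has both ends on $C$. Such a subpath lies in one district, whose single arc also joins its ends. If the subpath had an edge off $C$, that edge would lie on a cycle forbidden by (d).

Hence $W\subset C$ and $P\cup W=C$. Any black corner of $S$ other than $y$ has degree two, so it would have an unassigned counted angle in $\Phi$. This proves (3).

**Step 5 (Conclude).** By (2), it suffices to show $T+\epsilon-\rho\le3$ in cases (ii) and (iii).

In case (ii), $\epsilon=0$. We have $T\le3$ unless the barred corner is a leaf of $Q$. If it is a leaf, then $T\le4$, and (3) gives either $\rho\ge1$ or $T=2$.

In case (iii), first suppose $E\in K$. Every barred unit of $Z$ then has both its frame edges in $Q$. Thus $T\le2$ and $\epsilon\le1$.

Now suppose $E\notin K$, so that $\epsilon=0$. The connected set $S$ meets at most one gap of $E$ and therefore contains at most one barred unit. We have $T\le3$ unless $y$ is a leaf of $Q$ that is not a corner. In that event, its edge leads to its frame neighbor outside $E$, and all districts of $K$ are simple. Again $T\le4$, and (3) gives either $\rho\ge1$ or $T=2$. □

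### A.3 Proof of Theorem 1

We may assume $n\ge2$ and that $b$ is even. Since $d(G)=0$, Lemma 2 gives $\kappa=2$ on $G$ for either color.

A *circuit* is a sequence of flips in which each receiving district makes the next flip, and the last flip goes to the district that made the first. A circuit restores every size. While it is in progress, at most one district is a unit short and at most one has an extra unit. A circuit starting in $\Omega[L,U]$ therefore stays in $\Omega^+[L,U]$. If it moves only one color, it also restores every value of $d$.

#### A.3.1 Balancing the Colors

Take a plan in $\Omega^+[L,U]$ in which some district has $d\ne0$. Every district of odd size has $d\neq0$. Choose a district $A$ with $d(A)\ne0$ as follows:

- take the district of size $U+1$, if there is one;
- otherwise take one of size greater than $L$, if there is one;
- otherwise take one of size $L$.

In the last case no district has size $L-1$. Indeed, $m$ is even, so such a district would force a second district of odd size, and that size would exceed $L$.

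Name the colors so that $d(A)>0$, and make $A$ the holder. Then $c(A)\ge0$. By Lemma 3(i), some relay ends at a district of negative charge. This relay lowers $\sum_B|d(B)|$ by two. Our choice of $A$ keeps every intermediate plan in $\Omega^+[L,U]$.

Repeating this procedure, we reach a plan in which every district has $d=0$. All sizes are then even, so the plan lies in $\Omega[L,U]$.

#### A.3.2 Simplifying the Boundary

Suppose the excess is positive. Among all gaps of nonsimple districts choose a shortest one, and let $E$ be its district. Any district meeting this gap has all its frame units in the gap. It must be simple, since otherwise it would have a shorter gap. Orient the frame, and let $\alpha$ be the arc of $E$ that follows the gap.

Perform the following round. Let $y$ be the first unit of $\alpha$, and call its color black. Orient the grid so that the predecessor of $y$ is to its west and $y$ has no south neighbor. Apply Lemma 1 at $y$, and then flip $y$ into the district of its predecessor. These flips respect the frame.

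Let $B$ be the district that made the first flip. If $B$ received $y$, the round is complete. Otherwise, make the district that received $y$ the holder. Now $B$ has charge $-1$ and all other charges are zero.

If the excess has already decreased, use Lemma 3(i) to finish with a relay to $B$. If not, bar $y$ from $E$. Also bar the unit $z$ following $\alpha$ from $E$ if $z$ is a black corner. Such a corner has exactly one neighbor in $E$, because it has a neighbor in its own district. There are two cases.

- Some relay obeying these bars decreases the excess. Perform it, remove the bars, and finish with a relay to $B$ by Lemma 3(i).
- No such relay decreases the excess. Then the arcs of nonsimple districts keep their cyclic order under all such relays. The gap before $\alpha$ therefore meets only simple districts and differs from the gap after $\alpha$. Lemma 3(iii) gives a relay to $B$.

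Each round is a circuit of one color. We repeat rounds with the same arc $\alpha$ as long as the excess is unchanged. Each such round advances the beginning of $\alpha$ by one unit. The end of $\alpha$ never advances onto a new corner, by the bar on $z$ and the last assertion of Lemma 1. This cannot continue indefinitely, so the excess eventually decreases.

By induction we reach a plan in $\Omega[L,U]$ whose districts are all simple and all have $d=0$.

#### A.3.3 Sweeping

Write $G=[1,a]\times[1,b]$. Define a Hamiltonian path $v_1,\dots,v_m$ in three parts:

1. Descend the first column from $v_1=(1,b)$.
2. Traverse the rest of rows $1,\dots,b-3$ in alternating directions, starting to the right. This ends on the right side because $b-3$ is odd.
3. Traverse the remaining three rows column by column, from right to left, in alternating directions and starting upward.

Put $R_t=\{v_t,\dots,v_m\}$ and $p=(2,b)$. The unit $p$ is adjacent to $v_1$, so it has the color of the even-indexed units. If $|R_t|\ge10$, then $R_t$ has the form (1) with $v_t=(j,0)$. Moreover, $R_{t+1}$ is a region with $p$ as a corner.

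Call the district containing $p$ the *root*. A plan is *$t$-swept* if all its districts have $d=0$ and the following hold.

- The root consists of a prefix $v_1,\dots,v_f$, where $0\le f<t$, and a connected *body* in $R_t$ containing $p$.
- The units $v_{f+1},\dots,v_{t-1}$ are divided into whole districts that are intervals of the path.
- The body and the remaining districts form a plan on $R_t$ in which every district is simple.

Our current plan is $1$-swept. Suppose a $t$-swept plan has a district in $R_t$ other than the body. Then $|R_t|\ge11$. We construct a circuit leading to a $(t+1)$-swept plan. Call the color of $v_t$ black, and use the coordinates of (1).

**Removing $v_t$ from the region.** If $j=w$, then $v_t$ is pendant. Its removal changes neither connectivity nor the frame.

If $j<w$, put $u=(j,1)$, $u'=(j+1,0)$, and $x=(j+1,1)$. Note that $x\ne p$. The district $A$ of $v_t$ in $R_t$ contains $u$ or $u'$. If the district of $x$ contains neither, apply Lemma 1 at $x$ and flip $x$ into $A$. In either case, $x$ now shares a district with $u$ or $u'$, and $v_t$ is not a cut vertex of $A$.

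After $v_t$ is removed, all districts in the region are still simple. If $j<w-1$, the new frame replaces $v_t$ by $x$ between $u$ and $u'$, which creates no arc. If $j=w-1$, a flip of $x$ into $A$ occurs only when $u'\in A$, because $u'$ is not a singleton district. That flip respects the old frame. The new frame is obtained by deleting $v_t$ and $u'$ from the cyclic order, which again creates no arc.

Let $B$ be the district of the region that has lost a unit overall.

**Shifting the intervals.** Give $v_t$ to the district containing $v_{t-1}$, or to the root if $t=1$. No flip is needed if $v_t$ already belongs to that district. Each interval district, from last to first, then gives its first unit to the preceding district. The first interval gives $v_{f+1}$ to the root; when $f=0$, this unit attaches through $p$.

The intervals have even length, so all these units are black. If $B$ is the body, the circuit is complete. This includes the one case in which Lemma 1 moves $p$, namely when the body was $\{p\}$. The old root is then an interval, and the district that received $p$ is the new root.

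**Restoring $B$.** Otherwise, make the body the holder on $R_{t+1}$. The charge of $B$ is $-1$, the charge of the body is $d(R_{t+1})$, and all other charges are zero. Every district other than the body has at least five white units. If the body contains a pendant unit, its path from that unit to $p$ contains a second white unit. Hence (H) holds whenever we invoke Lemma 3 below.

- *$t$ is odd.* Then $p$ is white and cannot move. We have $d(R_{t+1})=-1$, so $\kappa\le1$ by Lemma 2. Lemma 3(i) gives $c(K)\le-2$, which forces $B\in K$.
- *$t$ is even and the body is not $\{p\}$.* Then $d(R_{t+1})=0$ and $\kappa\le3$. Bar $p$ from leaving the body. Lemma 3(ii) forces $B\in K$.
- *$t$ is even and the body is $\{p\}$.* Flip $p$ into the district of one of its frame neighbors. The old root is now an interval. The receiving district becomes both the new root and the holder. Again $\kappa\le3$, and Lemma 3(i) forces $B\in K$.

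In each case a relay to $B$ completes the circuit. The root stays connected in $G$ because it keeps $p$, except when its body disappears. In the third case $p$ may move again, which is harmless because the new root has an empty prefix. Passes respect the frame, so the resulting plan is $(t+1)$-swept.

Continue until the body is all of $R_t$. If $f>0$, the root gives $v_f$ to the first interval, each interval gives its last unit to the next, and the last interval gives $v_{t-1}$ to the root. This is a circuit that reduces $f$ by one. After $f$ such circuits, the plan consists of $n$ consecutive intervals of $v_1,\dots,v_m$, with sizes in $[L,U]$.

#### A.3.4 Adjusting the Sizes

Consider two distinct plans made of consecutive intervals, with sizes $(s_i)$ and $(s_i')$ in $[L,U]$. Choose $i$ and $k$ with $s_i>s_i'$ and $s_k<s_k'$. Transfer one unit from interval $i$ to interval $k$ by flipping end units through the intervals between them.

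Each intermediate interval exceeds its size by one only briefly, and one at a time, so the plan stays in $\Omega^+[L,U]$. The transfer ends in $\Omega[L,U]$ and lowers $\sum_i|s_i-s_i'|$ by two. All interval plans are therefore connected.

Every plan in $\Omega^+[L,U]$ reaches an interval plan, and flips are reversible. This proves Theorem 1. □
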